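\documentclass[aip,jcp,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How many collective variables does a learned stochastic equation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic equations for a few collective variables can be learned from trajectory data, but guarantees on their kinetics assume that good variables exist. We determine what the best variables achieve for an arbitrary smooth, non-degenerate, reversible diffusion with $d$ periodic coordinates, without any separation of timescales. Consider the optimal factor within which the effective dynamics of $m<d$ nonlinear variables can match arbitrarily many relaxation rates. We prove that this factor is infinite for $m\le 3$ and equals $(d-1)/(m-1)$ for $m\ge4$, whatever the potential, the diffusion matrix and the temperature. Every optimal sequence of variables recovers the entire original dynamics, accelerated by exactly this factor. Four variables are therefore necessary and sufficient to reproduce a high-dimensional diffusion up to the unit of time. For a fixed number of slow processes, we bound the optimal error from both sides by the local singular values of the eigenfunction gradients.
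\end{abstract}

\maketitle

\section{Introduction}

Simulations of molecular systems follow thousands of coordinates, while the models used to interpret them contain only a few. A standard way to connect the two levels is to choose a map $\xi$ onto $m$ collective variables and to average the drift and the diffusion over its level sets. The outcome is a closed stochastic differential equation, called the effective dynamics~\cite{LL,ZHS}.

Boninsegna, N\"uske and Clementi~\cite{BNC} showed how to learn this equation from data. Their stochastic version of the Sparse Identification of Nonlinear Dynamics (SINDy) converges, for long and finely sampled trajectories, to the best approximation of the effective coefficients in a dictionary. To give the learned equation a physical meaning, they assume that $\xi$ captures the slow processes and that the timescales are separated. This leaves open which systems can be described by $m$ variables at all, and how large an error must be accepted when the variables are chosen as well as possible.

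Earlier work gives conditional answers. Effective relaxation rates are never smaller than the true ones, and the first $K$ rates are exact if the first $K$ eigenfunctions are functions of $\xi$~\cite{ZHS}. Thus $m=K$ variables always suffice. For a given $\xi$, the error is bounded by projection errors of the eigenfunctions~\cite{ZS17}. The result closest to ours is the relative bound of N\"uske \emph{et al.}~\cite{NKBC}, which measures these projection errors in the energy norm. Good variables are known to exist if the transition densities concentrate near a low-dimensional manifold~\cite{Bitt18}, and optimal variables at a positive lag time have been characterized variationally~\cite{Bitt21,ZS24}. None of these results evaluates the optimal error of a general system.

Here we solve the optimization problem over all smooth maps $\xi$, in the limit of many relaxation processes. The answer depends only on the two dimensions $d$ and $m$, and it changes abruptly between three and four variables, for a topological reason. Section~\ref{sec:theory} states the results, Section~\ref{sec:methods} explains the mechanisms behind them, and two solvable systems serve as illustrations. Complete proofs are given in the appendices.

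\section{Theory}
\label{sec:theory}

\subsection{Full and Effective Dynamics}

\paragraph{Diffusion Processes}
The state space is the torus $\T^d=\R^d/\mathbb{Z}^d$, $d\ge2$, as for particles in a periodic box or a set of dihedral angles. We consider
\begin{equation}
dX(t)=b(X(t))\,dt+\sqrt{2\beta^{-1}}\,\sigma(X(t))\,dW_t .
\end{equation}
The coefficients are smooth, $a=\sigma\sigma^T$ is positive definite, and the process is reversible with respect to a probability measure $\mu$ with smooth positive density. Nothing else is assumed. With $S=(a/\beta)^{1/2}$, the generator $\mathcal{L}$ has the energy form
\[
\E(u)=\int|S\nabla u|^2\dd\mu,\qquad u\in H^1(\T^d).
\]
The energy of a vector-valued map is the sum of the energies of its components. The eigenvalues $0=\kappa_0<\kappa_1\le\kappa_2\le\cdots$ of $-\mathcal{L}$ are the relaxation rates. We denote the corresponding $L^2_\mu$-orthonormal eigenfunctions by $\psi_k$.

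\paragraph{Projected Dynamics}
Let $1\le m<d$ and let $\xi:\T^d\to\R^m$ be smooth. The coefficients targeted by stochastic SINDy are the equilibrium averages
\begin{equation}
b^\xi(z)=\mathbb{E}_\mu[\mathcal{L}\xi\,|\,\xi=z],\qquad
a^\xi(z)=\mathbb{E}_\mu[D\xi\,a\,D\xi^T\,|\,\xi=z].
\label{eq:eff}
\end{equation}
The effective generator $\mathcal{L}^\xi=b^\xi\cdot\nabla+\beta^{-1}a^\xi:\nabla^2$ has the energy form $f\mapsto\E(f\circ\xi)$~\cite{ZHS,NKBC}. The effective dynamics is the reversible diffusion associated with the closure of this form.

Let $V_\xi$ be the $H^1$-closure of $\{f\circ\xi: f\in C^\infty(\R^m)\}$. The effective rates are
\begin{equation}
\omega_k(\xi)=\min_{\substack{V\subset V_\xi\\ \dim V=k+1}}\ \max_{u\in V\setminus\{0\}}\frac{\E(u)}{\|u\|^2_{L^2_\mu}}\ \ge\ \kappa_k .
\label{eq:minmax}
\end{equation}
For constant $\xi$ we set $\omega_k=\infty$, $k\ge1$. To compare the two processes on one space, we write $P^\xi_t=e^{t\mathcal{L}^\xi}\Pi_\xi$, where $\Pi_\xi$ is the conditional expectation given $\xi$, and regard $P_t^\xi$ as an operator on $L^2_\mu$.

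\subsection{Optimal Collective Variables}

The best factor within which $m$ variables can match the first $K$ rates, and its limit, are
\begin{equation}
\Lambda_m(K)=\inf_{\xi}\ \max_{1\le k\le K}\frac{\omega_k(\xi)}{\kappa_k},\qquad
\Lambda_m=\lim_{K\to\infty}\Lambda_m(K).
\end{equation}
The limit exists in $[1,\infty]$ because $\Lambda_m(K)$ is non-decreasing in $K$. By Eq.~(\ref{eq:minmax}), $\omega_k$ is upper semicontinuous in the $C^1$ topology. The infimum is therefore unchanged if $\xi$ is restricted to a $C^1$-dense class, such as trigonometric polynomials whose Jacobian has full rank almost everywhere.

\medskip\noindent
\textbf{Theorem 1:} \textit{For every diffusion as above and every $1\le m<d$,}
\begin{equation}
\Lambda_m=\begin{cases}\infty, & m\le3,\\[1mm] c_*:=\dfrac{d-1}{m-1}, & m\ge4.\end{cases}
\end{equation}

The optimization only asks for upper bounds on eigenvalues. Nevertheless, it forces the whole dynamics to be reproduced.

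\medskip\noindent
\textbf{Theorem 2:} \textit{Let $4\le m<d$, and let $\xi_n$ be any sequence with $\limsup_n\omega_k(\xi_n)\le c_*\kappa_k$ for all $k$. Such sequences exist by Theorem 1. Then $\omega_k(\xi_n)\to c_*\kappa_k$ for all $k$, and}
\begin{equation}
\big\|P^{\xi_n}_{t/c_*}-e^{t\mathcal{L}}\big\|_{L^2_\mu\to L^2_\mu}\longrightarrow0\qquad\text{for all }t>0 .
\label{eq:semigroup}
\end{equation}
\textit{In particular, let $Z_n$ be the stationary effective process and fix $0\le t_1<\dots<t_p$. Given $Z_n$, draw $Y_1,\dots,Y_p$ independently, with $Y_i$ distributed as $\mu$ conditioned on $\xi_n=Z_n(t_i/c_*)$. Then $(Y_1,\dots,Y_p)$ converges in law to the stationary vector $(X(t_1),\dots,X(t_p))$.}

\medskip
For $m\le3$, Eq.~(\ref{eq:semigroup}) cannot hold with any constant in place of $c_*$, since it would imply convergence of the rates and contradict Theorem 1.

\subsection{A Finite Number of Slow Processes}

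If only $K$ processes matter, a local rank takes over the role of $d$. Let $s_1(x)\ge s_2(x)\ge\cdots$ be the eigenvalues, continued by zeros, of the $K\times K$ matrix with entries
\[
\frac{\nabla\psi_k(x)\cdot a(x)\nabla\psi_l(x)}{\beta\sqrt{\kappa_k\kappa_l}},\qquad 1\le k,l\le K .
\]
The equilibrium average of this matrix is the identity. Let $r\le\min(K,d)$ be its largest rank over all $x$, and define
\[
\tau_j=\int\sum_{i>j}s_i\dd\mu,\qquad
\mathcal{R}_m(K)=\inf_\xi\sum_{k=1}^K\frac{\omega_k(\xi)-\kappa_k}{\kappa_k}.
\]

\medskip\noindent
\textbf{Theorem 3:} \textit{For $4\le m<d$ and every $K\ge1$,}
\begin{equation}
\Big(1-\frac{\kappa_K}{\kappa_{K+1}}\Big)\tau_m\ \le\ \mathcal{R}_m(K)\ \le\ \min_{0\le j\le m-2}\frac{(r-m)_+}{m-j-1}\,\tau_j ,
\label{eq:finite}
\end{equation}
\textit{and $\Lambda_m(K)\le\max\{1,(r-1)/(m-1)\}$. The lower bound also holds for $m\le3$.}

\medskip
Suppose that $m\ge4$ and $\kappa_K<\kappa_{K+1}$. Then $m$ variables reproduce the first $K$ rates to arbitrary accuracy \emph{if and only if} the gradients $\nabla\psi_1,\dots,\nabla\psi_K$ span at most $m$ dimensions at each point. No global parametrization of the eigenfunctions is needed, and the constants in Eq.~(\ref{eq:finite}) do not involve $d$.

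\section{Methods}
\label{sec:methods}

We say that a map $g$ \emph{factors through} $\R^m$ if $g=f\circ\xi$, where $\xi$ takes values in $\R^m$ and both maps are smooth. The central problem is to find the least energy with which such maps can approximate a given map in $L^2$.

\subsection{Construction of the variables}

The construction has three steps.
\begin{itemize}
\item Fill a $p$-dimensional region with small balls and project each ball radially onto its boundary. The rank of the derivative drops by one, and the energy is multiplied by $(p-1)/(p-2)$. Repeating this from $p=d$ down to $p=m+1$ gives the telescoping product $(d-1)/(m-1)$.
\item Project the small uncovered region onto the two-dimensional faces of a fine grid. This has finite cost because the singularities have codimension three.
\item Place the resulting pieces in $\R^m$. For $m\ge4$, the unwanted overlaps have codimension at least two in each piece, and they can be separated with arbitrarily little energy.
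\end{itemize}
The first step is modeled on the sphere assemblages of Hashin and Shtrikman~\cite{HS}. Approximation by Sobolev maps with derivatives of low rank is known from Refs.~\onlinecite{LMP,FMO}; here we also need the optimal energy and a global factorization. The second step is the Federer--Fleming projection~\cite{FF}, as used for Sobolev maps by Bethuel~\cite{Bet91}.

\subsection{Obstructions}

The lower bound $c_*$ comes from the fact that $2\times2$ minors of gradients pass to weak limits. This is the translation method from the theory of composites~\cite{Milton}, applied to a rank constraint. We combine it with Weyl's law to turn a local energy bound into a bound on relaxation rates.

Two variables fail because the complete graph on five vertices is not planar. Three variables fail because the first homology group of a projective plane has torsion, which an open subset of $\R^3$ cannot have. We show that this costs a fixed amount of energy at every length scale, so the total diverges. Energy obstructions of a similar flavor occur in the weak approximation of manifold-valued maps~\cite{Bet20,DVS}.

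\section{Free diffusion of ten angles}

Let $d=10$, $b=0$ and $a=I$. All angles relax at the same rate, so none of them is slower than the others. The first $K=20$ eigenfunctions are $\sqrt2\cos2\pi x_i$ and $\sqrt2\sin2\pi x_i$. Here $\kappa_{21}=2\kappa_{20}$ and $s_1=\dots=s_{10}=2$, hence $\tau_4=12$. By Theorem 3, every choice of four variables overestimates these twenty rates by at least $30\%$ on average.

On the other hand, $c_*=3$. Suitable four-dimensional effective equations, slowed down by a factor of three, therefore reproduce the joint motion of all ten angles as accurately as desired, in the sense of Theorem 2. Three variables cannot do so for any choice of the clock.

\section{Four slow angles}

Now let $b=0$ and $a=\mathrm{diag}(I_4,\alpha I_{d-4})$. Fix $K\ge8$ and take $\alpha$ so large that $\psi_1,\dots,\psi_K$ depend only on the first four angles. These eigenfunctions separate the points of $\T^4$, which does not embed in $\R^4$. They are therefore not functions of any continuous $\xi:\T^d\to\R^4$. Still, $r=4$, and Theorem 3 gives $\mathcal{R}_4(K)=0$.

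\section{Discussion}

Without a separation of timescales, a memoryless model obtained by projection pays a definite price. With at least four optimally chosen variables, that price is a uniform acceleration by $(d-1)/(m-1)$. With fewer variables, the best achievable distortion grows without bound as more processes are included. Coarse-grained simulations are often corrected by an empirical rescaling of time~\cite{Fritz}. Theorem 2 identifies a setting in which one such factor becomes exact.

The results concern the limiting equation, Eq.~(\ref{eq:eff}), for reversible diffusions on a torus. The variables we construct vary on fine scales, and we do not claim that they have sparse representations or can be learned from short trajectories. Theorem 1 also gives no rate of convergence in $K$. For moderate $K$ the relevant statement is Theorem 3, whose bounds are equilibrium averages that can be evaluated from the slow eigenfunctions before any variables are chosen.

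\appendix

\section{Details}
\label{app:details}

Matrix norms are Frobenius norms. Integrals and Sobolev norms refer to Lebesgue measure unless $\mu$ is indicated; the weighted norms are equivalent to these. We use three standard devices.

\subsection{Flattening}

\noindent\textbf{Lemma 1:} \textit{Let $g:\T^d\to\R^N$ be Lipschitz, $G\subset\T^d$ measurable and $\varepsilon>0$. There are a smooth $\tilde g$ with $\|\tilde g-g\|_{H^1}<\varepsilon$, finitely many disjoint closed axis-parallel cubes $Q_i$ with rational vertices and diameter less than $\varepsilon$, and points $x_i\in G\cap Q_i$, such that $|G\setminus\bigcup Q_i|<\varepsilon$ and $D\tilde g=Dg(x_i)$ near $Q_i$.}

\smallskip\noindent\emph{Proof.}
Fix $\eta>0$. Almost every $x\in G$ is a point of differentiability of $g$ and a Lebesgue point of $Dg$. Let $l_x$ be the tangent affine map. On all small cubes centered at $x$, of side $\ell$, we have $|g-l_x|\le\eta^2\ell$, and the mean of $|Dg-Dg(x)|^2$ is at most $\eta^2$. By Vitali's theorem, finitely many disjoint cubes of this kind cover $G$ up to measure $\eta$.

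In each cube replace $g$ by $g+\chi(l_x-g)$, where the cutoff $\chi$ equals one on the concentric cube of side $(1-\eta)\ell$ and $|\nabla\chi|\le C/(\eta\ell)$. The total change is $O(\eta)$ in $H^1$. Finally, mollify and shrink the inner cubes slightly. \hfill$\square$

\subsection{Inserting oscillations}

Let $Q$ be a cube, $\phi:\T^p\to\R^p$ Lipschitz, $U\in\R^{N\times p}$, and $W\in\R^{p\times d}$ of rank $p$. The maps
\begin{equation}
\phi_n(x)=n^{-1}\min\{1,n\dist(x,Q^c)\}\,U\phi(nWx)
\label{eq:insert}
\end{equation}
are uniformly Lipschitz, vanish outside $Q$ and tend to zero uniformly. In $Q$ their derivative is $U\,D\phi(nWx)\,W$, except on a set of measure $O(1/n)$. Consequently, for every locally bounded Borel function $\Phi$, the mean of $\Phi(D\phi_n)$ over $Q$ tends to $\int_{\T^p}\Phi(U\,D\phi\,W)$. This holds for the mean with respect to either Lebesgue measure or $\mu$.

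\subsection{Logarithmic cutoffs}

For $0<\delta<1$, let $\chi_\delta(t)$ equal $1$ for $t\le\delta^2$, $0$ for $t\ge\delta$, and $\log(\delta/t)/\log(1/\delta)$ in between. For a Lipschitz function $w\ge0$ on a cube $F$ of any dimension,
\begin{equation}
|\{w\le t\}|=O(t^2)\quad\Longrightarrow\quad\chi_\delta(w)\to0\ \text{ in }H^1(F)\ \text{ as }\delta\to0.
\label{eq:log}
\end{equation}
Indeed, a dyadic decomposition gives $\int_{\{\delta^2<w<\delta\}}w^{-2}=O(\log(1/\delta))$. The squared gradient of $\chi_\delta(w)$ therefore has integral $O(1/\log(1/\delta))$.

\section{Factorization through $\R^m$}

\noindent\textbf{Proposition 1:} \textit{Let $m\ge4$, let $g:\T^d\to\R^N$ be Lipschitz, and let $\varepsilon>0$. There is a map $\hat g$ that factors through $\R^m$ such that}
\[
\|\hat g-g\|_{L^2}\le\varepsilon,\qquad
\|D\hat g-Dg\|_{L^2}^2\le C_d\int_{\{\rank Dg>m\}}|Dg|^2+\varepsilon ,
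\]
\textit{where $C_d$ depends only on $d$.}

\smallskip\noindent\emph{Proof.}
\emph{Step 1: the affine pieces.} Apply Lemma 1 with $G=\{\rank Dg\le m\}$. We may then assume that $g$ is smooth, and affine of rank at most $m$ near each cube $Q_i$. It suffices to prove the estimate with the integral taken over the complement of $Q=\bigcup Q_i$.

Near $Q_i$, the map $g$ is a composition of two affine maps through $\R^m$. By translation we make the images of the different cubes in $\R^m$ disjoint. Cutoffs then give smooth maps $\zeta_0:\T^d\to\R^m$ and $f_0:\R^m\to\R^N$, the latter compactly supported, such that
\[
h:=g-f_0\circ\zeta_0
\]
vanishes near $Q$.

\emph{Step 2: projection onto a skeleton.} Take a cubical grid of small mesh $\ell$ in which $Q$ is a union of cells. Cells of all dimensions are taken closed. Let $\mathcal{Y}$ be the union of the two-dimensional cells, and let $\mathcal{X}=Q\cup\mathcal{Y}$. Successively for $p=d,d-1,\dots,3$, project each $p$-cell not contained in $Q$ radially from its center onto its boundary.

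The composition $\rho$ takes values in $\mathcal{X}$, fixes $\mathcal{X}$, and maps each cell into itself. It is defined and locally Lipschitz outside a finite union of polyhedra of dimension at most $d-3$, the iterated cones over the centers. Such a set is removable for $H^1$.

Let $u$ be Lipschitz on $\mathcal{X}$, and let $F\not\subset Q$ be a $p$-cell with $p\ge3$. On $F$, the function $u\circ\rho$ is homogeneous of degree zero about the center. Since $\int_0^1t^{p-3}\dd t<\infty$,
\[
\int_F|\nabla(u\circ\rho)|^2\le C_d\,\ell\int_{\partial F}|\nabla(u\circ\rho)|^2 ,
\]
where the gradients are tangential. The same bound holds without gradients. Iterating over the dimension yields
\begin{equation}
\|u\circ\rho\|^2_{H^1(\T^d)}\le C\|u\|^2_{\mathcal{X}},\qquad
\|u\|_{\mathcal{X}}^2:=\sum_{F\subset\mathcal{X},\ \dim F\ge2}\|u\|^2_{H^1(F)} .
\label{eq:pullback}
\end{equation}
Applied to the coordinate functions on a $d$-cell $F$, the same iteration gives $\int_F|D\rho|^2\le C_d|F|$. Hence $\int_F|D(g\circ\rho)|^2\le C_d|F|\max_F|Dg|^2$. As $\ell\to0$, we obtain $g\circ\rho\to g$ in $L^\infty$ and
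\[
\limsup\|D(g\circ\rho)-Dg\|_{L^2}^2\le C_d\int_{\T^d\setminus Q}|Dg|^2 .
\]
Fix $\ell$ so small that $g\circ\rho$ satisfies the required estimates with room to spare, and that no cell meets both $Q$ and the support of $h$. It remains to approximate $g\circ\rho$ in $H^1$ by maps that factor through $\R^m$.

\emph{Step 3: general position.} Let $\iota:\T^d\to\R^{2d}$ be a smooth embedding, and put $\zeta=\zeta_0+R\iota$ with $R\in\R^{m\times2d}$. Each cell $F$ lies in a flat subtorus $\T_F$ of the same dimension. Almost every $R$ has the following two properties.
\begin{itemize}
\item[(i)] For all cells $F,F'$, zero is a regular value of $\zeta(x)-\zeta(y)$ on $\{(x,y)\in\T_F\times\T_{F'}:x\ne y\}$.
\item[(ii)] For all $2$-cells $F,F'$ and all $x\in F\cap F'$, the derivative $D\zeta(x)$ is injective on the sum of their tangent planes.
\end{itemize}
Property (i) follows from the parametric transversality theorem, because $\iota(x)\neq\iota(y)$. For (ii), if $F\cap F'$ has dimension $j$, the sum of the planes has dimension at most $4-j$. The pairs $(x,v)$, with $v$ a unit vector in this sum, thus form a set of dimension at most $3$. For each pair, $D\zeta(x)v=0$ imposes $m\ge4$ independent affine conditions on $R$. The exceptional matrices therefore form a null set.

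Choose such an $R$, small enough that $f_0\circ\zeta$ is as close to $f_0\circ\zeta_0$ in $\|\cdot\|_{\mathcal{X}}$ as we wish.

By (ii), there is $c>0$ with $|\zeta(x)-\zeta(y)|\ge c|x-y|$ for all sufficiently close $x,y\in\mathcal{Y}$. Otherwise we could pass to a limit of points in two fixed cells and find a unit vector violating (ii). The set of pairs $x\neq y$ in $\mathcal{Y}$ with $\zeta(x)=\zeta(y)$ is therefore compact. By (i) and $m\ge4$ it is discrete, hence finite. Let $\mathcal{D}\subset\mathcal{Y}$ be the finite set of points occurring in these pairs.

\emph{Step 4: removing the overlaps.} Put $h'=h\,[1-\chi_\delta(\dist(\cdot,\mathcal{D}))]$. Both $h$ and $h'$ vanish on $Q$. By Eq.~(\ref{eq:log}) on each $2$-cell, we can fix $\delta$ so that $\|h'-h\|_{\mathcal{X}}$ is arbitrarily small. We have
\[
|h'(x)-h'(y)|\le C|\zeta(x)-\zeta(y)|,\qquad x,y\in\mathcal{Y}.
\]
Near the diagonal this follows from Step 3, near the finitely many double pairs the left side vanishes, and elsewhere it follows from compactness. By Lipschitz extension, $h'=f_1\circ\zeta$ on $\mathcal{Y}$ for a bounded Lipschitz map $f_1:\R^m\to\R^N$.

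Next we make this map harmless on $Q$. Let $\mathcal{Y}_0$ be the union of the $2$-cells that meet the support of $h$. It is disjoint from $Q$. Put
\[
f_{1,\eta}=f_1\,\chi_\eta\big(\dist(\cdot,\zeta(\mathcal{Y}_0))\big).
\]
Then $f_{1,\eta}\circ\zeta=h'$ still holds on $\mathcal{Y}$.

Let $F\subset Q$ be a cell and $F'\subset\mathcal{Y}_0$ a $2$-cell. By (i) and compactness, the set of $(x,y)\in F\times F'$ with $|\zeta(x)-\zeta(y)|\le2t$ has measure $O(t^m)$. For small $t$, each $x$ with $\dist(\zeta(x),\zeta(F'))\le t$ contributes a set of points $y$ of area at least a constant times $t^2$. Hence
\[
\big|\{x\in F:\dist(\zeta(x),\zeta(\mathcal{Y}_0))\le t\}\big|=O(t^{m-2})=O(t^2).
\]
By Eq.~(\ref{eq:log}), $f_{1,\eta}\circ\zeta\to0=h'$ in $H^1(F)$ as $\eta\to0$. With $f=f_0+f_{1,\eta}$, we have therefore made $\|f\circ\zeta-g\|_{\mathcal{X}}$ arbitrarily small.

\emph{Step 5: smoothing.} Let $\xi=\zeta\circ\rho\in H^1\cap L^\infty$. By Eq.~(\ref{eq:pullback}), $f\circ\xi$ is arbitrarily close to $g\circ\rho$ in $H^1$. If $f^{(n)}$ are mollifications of $f$, then $f^{(n)}\circ\xi$ is bounded in $H^1$ and converges uniformly to $f\circ\xi$. By Mazur's lemma, suitable convex combinations converge in $H^1$. We may thus take $f$ smooth with bounded derivative. For such $f$, the map $\xi\mapsto f\circ\xi$ is continuous on $H^1$, so we may also replace $\xi$ by a smooth map. \hfill$\square$

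\section{Proof of Theorem 1}

\subsection{The upper bound}

\noindent\textbf{Lemma 2:} \textit{Let $2\le k\le p$ be integers and $\varepsilon>0$. There is a Lipschitz map $\phi:\T^p\to\R^p$ such that $M=I+D\phi$ satisfies}
\[
\int MM^T\le\Big(\frac{p-1}{k-1}+\varepsilon\Big)I,\qquad
\int_{\{\rank M>k\}}(1+|M|^2)\le\varepsilon .
\]
\textit{Since $\int D\phi=0$, it follows that $\int D\phi\,D\phi^T\le\big(\frac{p-k}{k-1}+\varepsilon\big)I$.}

\smallskip\noindent\emph{Proof.}
We use induction on $p$, starting from $\phi=0$ for $p=k$. Let $p>k$, so that $p\ge3$. Cover $\T^p$ up to measure $\eta$ by finitely many disjoint balls. Define $\phi=0$ outside the balls, and in the ball with center $z$ and radius $\ell$ set
\[
x+\phi(x)=z+\ell\,\frac{x-z}{\max(|x-z|,\eta\ell)} .
\]
In the shell $\eta\ell<|x-z|<\ell$ we have $M=\ell\,|x-z|^{-1}(I-vv^T)$, where $v$ is the radial unit vector. This matrix has rank $p-1$. In the core, $M=I/\eta$. Over the ball, $\ell^2/|x-z|^2$ has mean $p/(p-2)$, and $I-vv^T$ has angular mean $\frac{p-1}{p}I$. If $G$ is the union of the shells, we obtain
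\[
\int MM^T\le\Big(\frac{p-1}{p-2}+\eta^{p-2}\Big)I,\qquad\int_{\T^p\setminus G}(1+|M|^2)=O(\eta).
\]

Apply Lemma 1 to $\phi$ and $G$. Up to arbitrarily small errors, both bounds persist with $\bigcup Q_i$ in place of $G$. Now $M$ equals a constant matrix $M_i$ of rank $p-1$ on $Q_i$. Write $M_i=U_iW_i$, where $W_i$ has $p-1$ orthonormal rows.

Let $\phi'$ be the map for $(k,p-1)$ with tolerance $\eta$, and add the oscillation of Eq.~(\ref{eq:insert}), built from $\phi',U_i,W_i$, in each cube. Outside a thin boundary layer the new matrix is $U_i(I+D\phi')W_i$. The mean of $MM^T$ over $Q_i$ is thus asymptotically at most $(\frac{p-2}{k-1}+\eta)M_iM_i^T$. The part of $Q_i$ where the rank exceeds $k$ asymptotically contributes at most $\eta(1+|M_i|^2)|Q_i|$ to the second integral. Summing over $i$ and taking $\eta$ small proves the lemma. \hfill$\square$

\medskip\noindent\textbf{Proposition 2:} \textit{Let $4\le m\le r\le d$ and $0\le j\le m-2$. Let $g:\T^d\to\R^N$ be smooth with $\rank Dg\le r$, and let $s_1\ge s_2\ge\cdots$ be the squared singular values of $Dg\,S$. There are maps $h_n\to0$ in $L^2$ such that $g+h_n$ factors through $\R^m$ and}
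\begin{equation}
\limsup_n\E(h_n)\le\frac{r-m}{m-j-1}\int\sum_{l>j}s_l\dd\mu .
\label{eq:trace}
\end{equation}
\textit{For $j=0$ they also satisfy}
\begin{equation}
\limsup_n\E(\theta\cdot h_n)\le\frac{r-m}{m-1}\,\E(\theta\cdot g)\qquad\text{for all }\theta\in\R^N .
\label{eq:matrix}
\end{equation}

\noindent\emph{Proof.}
Apply Lemma 1 with $G=\T^d$ and tolerance $\varepsilon$, and put $S_i=S(x_i)$. The singular value decomposition gives
\[
Dg(x_i)S_i=A_i+U_iW_i,
\]
where $\rank A_i\le j$, the matrix $W_i$ has $r-j$ orthonormal rows, and $|U_i|^2=\sum_{l>j}s_l(x_i)$. Take $\phi$ from Lemma 2 with $k=m-j$, $p=r-j$ and tolerance $\varepsilon$. In $Q_i$, add to $\tilde g$ the oscillation built from $\phi$, $U_i$ and $W_iS_i^{-1}$, at a sufficiently high frequency. Call the result $g_\varepsilon$.

Outside the boundary layers, its derivative in $Q_i$ is $[A_i+U_i(I+D\phi)W_i]S_i^{-1}$. This has rank at most $m$ wherever $I+D\phi$ has rank at most $m-j$. As $\varepsilon\to0$, we therefore have $g_\varepsilon\to g$ in $L^2$ and
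\[
\int_{\{\rank Dg_\varepsilon>m\}}|Dg_\varepsilon|^2\to0 .
\]
By Lemma 2 and the uniform continuity of $S$,
\[
\E\big(\theta\cdot(g_\varepsilon-g)\big)\le\frac{r-m}{m-j-1}\sum_i\mu(Q_i)\,|U_i^T\theta|^2+o(1)|\theta|^2 .
\]
Summed over an orthonormal basis of vectors $\theta$, the right side is a Riemann sum for the bound in Eq.~(\ref{eq:trace}). For $j=0$ we have $|U_i^T\theta|=|S_i\nabla(\theta\cdot g)(x_i)|$, so it is a Riemann sum for the bound in Eq.~(\ref{eq:matrix}). Finally, Proposition 1 replaces $g_\varepsilon$ by a map that factors through $\R^m$, with an $H^1$ error tending to zero. \hfill$\square$

\medskip
Apply Eq.~(\ref{eq:matrix}) to $g=(\psi_1,\dots,\psi_K)$. The maps $h_n$ tend to zero weakly in $H^1$, so the cross terms in the energy vanish in the limit. Hence
\[
\E\big(\theta\cdot(g+h_n)\big)\le\frac{r-1}{m-1}\sum_k\kappa_k\theta_k^2+o(1)|\theta|^2 .
\]
The error is uniform in $\theta$, because these are bounded quadratic forms on $\R^K$. Now use the span of the constant function and the first $k$ components of $g+h_n$ in Eq.~(\ref{eq:minmax}). This gives
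\begin{equation}
\Lambda_m(K)\le\frac{r-1}{m-1}\qquad\text{whenever }4\le m\le r\le d\text{ and }\rank Dg\le r .
\label{eq:upper}
\end{equation}
The choice $r=d$ shows that $\Lambda_m\le c_*$ for $m\ge4$.

\subsection{The local obstruction}

Let $\B_\delta$ be the ball of radius $\delta$ about the origin in $\R^d$, let $\B=\B_1$, and write $\Delta(A)=(\tr A)^2-\tr(A^2)$.

\medskip\noindent\textbf{Lemma 3:} \textit{Let $1\le m<d$. Suppose that $g_n:\B\to\R^d$ factor through $\R^m$, are bounded in $H^1$, and converge in $L^2$ to the linear map $x\mapsto Ax$. Then}
\begin{equation}
\Delta(A)\le(m-1)\liminf_n\frac1{|\B|}\int_\B|Dg_n|^2 .
\label{eq:translation}
\end{equation}
\textit{If $m\le3$, the matrix $A$ is singular.}

\smallskip\noindent\emph{Proof.}
A matrix $M$ of rank at most $m$ has at most $m$ non-zero eigenvalues $\lambda_i$. By Schur's inequality,
\[
\Delta(M)=\sum_{i\ne j}\lambda_i\lambda_j\le(m-1)\sum_i|\lambda_i|^2\le(m-1)|M|^2 .
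\]
Moreover, $\Delta(Dg)=\mathrm{div}(g\,\mathrm{div}g-Dg\,g)$. Since $g_n$ converges strongly and $Dg_n$ weakly in $L^2$, we get $\int\chi\,\Delta(Dg_n)\to\Delta(A)\int\chi$ for every test function $\chi$. Taking $0\le\chi\uparrow1$ proves Eq.~(\ref{eq:translation}).

Now let $m\le3$ and suppose that $A$ is invertible. After composing with $A^{-1}$ we may assume $A=I$. For $m=1$ this already contradicts Eq.~(\ref{eq:translation}).

Put $u_n(x)=g_n(x)-x$. Let $\gamma\subset\B_{1/2}$ be a finite union of smooth compact arcs, and let $\delta<1/2$. The one-dimensional Sobolev inequality and Fubini's theorem give
\begin{equation}
\int_{\B_\delta}\max_{\gamma+y}|u_n|^2\dd y\le C\|u_n\|_{L^2}\|u_n\|_{H^1}\to0 .
\label{eq:slice}
\end{equation}

\emph{The case $m=2$.} Since $d\ge3$, we can let $\gamma$ be an embedded complete graph on five vertices. By Eq.~(\ref{eq:slice}), for large $n$ there is a translate of $\gamma$ on which $g_n=f_n\circ\xi_n$ sends any two vertex-disjoint edges to disjoint sets. Then $\xi_n$ does the same. By the van Kampen--Flores theorem~\cite{Mat}, no continuous map of this graph into $\R^2$ has that property.

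\emph{The case $m=3$.} Since $d\ge4$, there is a smoothly embedded projective plane $\Sigma\subset\R^d$. Let $\gamma\subset\Sigma$ be a smooth loop generating $H_1(\Sigma;\mathbb{Z})=\mathbb{Z}/2$. By Alexander duality~\cite{Hatcher}, there is a finite polyhedral $(d-2)$-cycle modulo two, with support $\Gamma\subset\R^d\setminus\Sigma$, whose linking number with $\gamma$ is odd. In particular, $\gamma$ is not null-homologous in $\R^d\setminus\Gamma$. Rescale so that $\Sigma\cup\Gamma\subset\B_{1/4}$, and fix $0<\delta<\dist(\Sigma,\Gamma)/4$.

Call $y\in\B_\delta$ good if $|u_n|<\delta$ on $\gamma+y$. We claim that
\begin{equation}
g_n(\Sigma+y)\cap(\Gamma+z)\ne\emptyset\qquad\text{for all good }y\text{ and all }z\in\B_\delta .
\label{eq:hit}
\end{equation}
Suppose not. Then $\xi_n(\Sigma+y)$ has a compact polyhedral neighborhood inside the open set $f_n^{-1}(\R^d\setminus(\Gamma+z))\subset\R^3$. The first integer homology group of a compact polyhedron in $\R^3$ is torsion-free, again by Alexander duality~\cite{Hatcher}. Since $2\gamma$ bounds in $\Sigma$, the loop $\xi_n(\gamma+y)$ bounds in this neighborhood. Thus $g_n(\gamma+y)$ bounds in $\R^d\setminus(\Gamma+z)$. However, the straight homotopy from $g_n(\gamma+y)$ to $\gamma+z$ stays within $2\delta$ of $\Sigma$, and so avoids $\Gamma+z$. This contradicts the choice of $\Gamma$ and proves Eq.~(\ref{eq:hit}).

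For good $y$, the map $(x,w)\mapsto g_n(x)-w$ from $(\Sigma+y)\times\Gamma$ to $\R^d$ therefore covers $\B_\delta$. At every preimage of $\B_\delta$ we have $\delta\le|u_n(x)|\le1$, and the Jacobian of the map is at most $|Dg_n(x)|^2$. The area formula gives
\[
|\B_\delta|\le\mathcal{H}^{d-2}(\Gamma)\int_{(\Sigma+y)\cap\{\delta\le|u_n|\le1\}}|Dg_n|^2\dd\mathcal{H}^2 .
\]
By Eq.~(\ref{eq:slice}), the fraction of good $y$ tends to one. Integrating over them yields
\[
\liminf_n\int_{\B\cap\{\delta\le|u_n|\le1\}}|Dg_n|^2\ge c_0:=\frac{|\B_\delta|^2}{\mathcal{H}^2(\Sigma)\,\mathcal{H}^{d-2}(\Gamma)} .
\]

The constants $\delta$ and $c_0$ do not depend on the sequence. We may therefore apply this bound, after rescaling, in any ball of radius $\ell$ contained in $\B$. For $\ell\le1$ there are at least a constant times $\ell^{-d}$ disjoint balls of this kind. Hence
\[
\liminf_n\int_{\B\cap\{\delta\ell\le|u_n|\le\ell\}}|Dg_n|^2\ge c_1>0,
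\]
with $c_1$ independent of $\ell$. The domains of integration are disjoint for $\ell=(\delta/2)^i$, $i=1,2,\dots$. Summing over arbitrarily many $i$ contradicts the $H^1$ bound. \hfill$\square$

\subsection{The lower bound}
\label{app:lower}

Let $1\le m<d$, and suppose that a sequence $\xi_n$ satisfies
\begin{equation}
\limsup_n\omega_k(\xi_n)\le c\,\kappa_k\quad\text{for all }k,\qquad c<\infty .
\label{eq:hyp}
\end{equation}
If $\Lambda_m$ is finite, such a sequence exists with $c=\Lambda_m$. We show that Eq.~(\ref{eq:hyp}) forces $m\ge4$ and $c\ge c_*$.

\emph{Step 1: limits of the eigenfunctions.} Let $\varphi^n_k\in V_{\xi_n}$, $k\ge0$, be $L^2_\mu$-orthonormal effective eigenfunctions. Along a diagonal subsequence, $\omega_k(\xi_n)\to w_k\le c\kappa_k$, and $\varphi_k^n\to u_k$ weakly in $H^1$ and strongly in $L^2$. The $u_k$ are orthonormal. We may also assume that all the measures $(S\nabla\varphi_k^n\cdot S\nabla\varphi^n_l)\,\mu$ converge weakly.

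For a finitely supported real sequence $\theta$, put $\varphi^n_\theta=\sum\theta_k\varphi_k^n$ and $u_\theta=\sum\theta_ku_k$. Let $\mathcal{M}_\theta$ be the limit of $|S\nabla\varphi_\theta^n|^2\mu$, and let $q_x(\theta)$ be the $\mu$-density of its absolutely continuous part. We choose $q_x$ to be a quadratic form in $\theta$. Then
\begin{equation}
\int q_x(\theta)\dd\mu(x)\le\mathcal{M}_\theta(\T^d)=\sum_kw_k\theta_k^2 .
\label{eq:mass}
\end{equation}
Also put $p_x(\theta)=S(x)\nabla u_\theta(x)$, and let $O_\ell=x+\ell S(x)\overline{\B}$. By the differentiation theorems for measures and for Sobolev functions~\cite{EG}, almost every $x$ has the following two properties for all $\theta$, as $\ell\to0$:
\[
\frac{\mathcal{M}_\theta(O_\ell)}{\mu(O_\ell)}\to q_x(\theta),\qquad
\frac{u_\theta(x+\ell S(x)y)-u_\theta(x)}{\ell}\to p_x(\theta)\cdot y\quad\text{in }L^2(\B).
\]

Fix such an $x$ and sequences $\theta^1,\dots,\theta^d$. Consider the maps on $\B$ with components
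\[
\ell^{-1}\big[\varphi^n_{\theta^i}(x+\ell S(x)y)-u_{\theta^i}(x)\big],\qquad i=1,\dots,d.
\]
Let $\ell\to0$, with $n=n(\ell)$ growing sufficiently fast. These maps converge in $L^2$ to $y\mapsto Ay$, where $A$ has the rows $p_x(\theta^i)$. Since $O_\ell$ is closed, and $S$ and the density of $\mu$ are continuous, their mean squared gradient has upper limit at most $\sum_iq_x(\theta^i)$. By the definition of $V_{\xi_n}$, arbitrarily small changes in $H^1$ make them factor through $\R^m$. Lower semicontinuity of the Dirichlet integral and Lemma 3 now give
\begin{equation}
|p_x(\theta)|^2\le q_x(\theta),\qquad\Delta(A)\le(m-1)\sum_iq_x(\theta^i).
\label{eq:local}
\end{equation}
If $m\le3$, Lemma 3 also shows that $p_x$ does not map onto $\R^d$.

\emph{Step 2: a limiting tensor.} Define a symmetric $d\times d$ matrix $J_x$ by
\begin{equation}
v\cdot J_xv=\sup_\theta\,\big[2v\cdot p_x(\theta)-q_x(\theta)\big].
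\label{eq:J}
\end{equation}
To see that this is a quadratic form, divide the space of sequences $\theta$ by the null space of $q_x$ and complete it in the norm $q_x^{1/2}$. By Eq.~(\ref{eq:local}), $p_x$ extends to a contraction on this Hilbert space, and $J_x=p_xp_x^*$. Thus $0\le J_x\le I$, and $J_x$ is invertible exactly when $p_x$ is onto. The field $J_x$ is measurable, since rational $\theta$ suffice in Eq.~(\ref{eq:J}). For $m\le3$ we conclude that $\det J_x=0$ almost everywhere.

Let $m\ge4$, and suppose that $J_x$ is invertible. The infimum of $q_x(\theta)$ subject to $p_x(\theta)=v$ is $v\cdot J_x^{-1}v$. Hence Eq.~(\ref{eq:local}) gives $\Delta(A)\le(m-1)\tr(AJ_x^{-1}A^T)$ for every matrix $A$. For $A=(I+(m-1)J_x^{-1})^{-1}$ this reads $(\tr A)^2\le\tr A$. If $e^{-t_i}$, $t_i\ge0$, are the eigenvalues of $J_x$, it follows that
\[
\sum_{i=1}^d\frac1{1+(m-1)e^{t_i}}\le1 .
\]
The function $t\mapsto1/(1+(m-1)e^t)$ is decreasing and strictly convex for $t\ge0$, and it equals $1/d$ at $t=\log c_*$. By Jensen's inequality,
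\begin{equation}
\det J_x\le c_*^{-d},\quad\text{with equality only if }J_x=I/c_* .
\label{eq:det}
\end{equation}
This also holds when $J_x$ is singular.

\emph{Step 3: counting eigenvalues.} We use Weyl's law for measurable coefficients, due to Birman and Solomyak~\cite{BS}. Let $G$ be a measurable symmetric matrix field, bounded above and below by positive constants. Then the eigenvalues $\lambda_k$ of the form $\int\nabla u\cdot G\nabla u\dd\mu$ in $L^2_\mu$ satisfy
\[
\lim_{k\to\infty}k\,\lambda_k^{-d/2}=(2\pi)^{-d}|\B|\int(\det G)^{-1/2}\dd x .
\]
This holds for Dirichlet and Neumann conditions on a cube, and hence for the periodic eigenvalues, which lie between them.

Take $G=S(J+\varepsilon I)^{-1}S$. Choosing $v=(J_x+\varepsilon I)^{-1}p_x(\theta)$ in Eq.~(\ref{eq:J}) shows that $\nabla u_\theta\cdot G\nabla u_\theta\le q_x(\theta)$. By Eq.~(\ref{eq:mass}) and the min-max principle on the span of $u_0,\dots,u_k$, we get $\lambda_k\le w_k\le c\kappa_k$. Compare Weyl's law for $G$ with that for $S^2$, and let $\varepsilon\to0$:
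\begin{equation}
\int(\det J_x)^{1/2}\frac{\mathrm{d}x}{\det S}\ \ge\ c^{-d/2}\int\frac{\mathrm{d}x}{\det S}.
\label{eq:weyl}
\end{equation}
For $m\le3$ the left side vanishes, which is a contradiction. For $m\ge4$, Eq.~(\ref{eq:det}) gives $c\ge c_*$. Together with Eq.~(\ref{eq:upper}), this proves Theorem 1. \hfill$\square$

\section{Proof of Theorem 2}

Start from any subsequence and apply the argument for the lower bound with $c=c_*$. Eqs.~(\ref{eq:det}) and (\ref{eq:weyl}) force $J_x=I/c_*$ almost everywhere. By Eq.~(\ref{eq:J}), $q_x(\theta)\ge c_*|p_x(\theta)|^2$. Then Eq.~(\ref{eq:mass}) gives
\[
c_*\E(u_k)\le w_k\le c_*\kappa_k .
\]
The $u_k$ are orthonormal. By induction on $k$, the variational principle shows that $u_k$ is an eigenfunction of $-\mathcal{L}$ with eigenvalue $\kappa_k$. Hence $w_k=c_*\kappa_k$, and the $u_k$ form a complete eigenbasis.

In the expansion
\[
P^{\xi_n}_{t/c_*}=\sum_{k\ge0}e^{-t\omega_k(\xi_n)/c_*}\,\langle\,\cdot\,,\varphi_k^n\rangle_\mu\,\varphi_k^n,
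\]
each term converges in operator norm to the corresponding term of $e^{t\mathcal{L}}$. The sum over $k\ge K$ has norm $e^{-t\omega_K(\xi_n)/c_*}\to e^{-t\kappa_K}$, which is small for large $K$. This proves Eq.~(\ref{eq:semigroup}) along a further subsequence. The limits $c_*\kappa_k$ and $e^{t\mathcal{L}}$ do not depend on the subsequence, so the whole sequence converges.

Finally, for bounded measurable $h_1,\dots,h_p$, the Markov property of $Z_n$ gives
\[
\mathbb{E}\prod_{i=1}^ph_i(Y_i)=\int h_1\,P^{\xi_n}_{(t_2-t_1)/c_*}\Big(h_2\cdots P^{\xi_n}_{(t_p-t_{p-1})/c_*}h_p\Big)\dd\mu .
\]
By Eq.~(\ref{eq:semigroup}), this tends to $\mathbb{E}\prod_ih_i(X(t_i))$. \hfill$\square$

\section{Proof of Theorem 3}

The bound on $\Lambda_m(K)$ is Eq.~(\ref{eq:upper}), with $\max(r,m)$ in place of $r$. For the remaining claims put $e_l=\psi_l/\sqrt{\kappa_l}$, $l\ge1$, and $g=(e_1,\dots,e_K)$. The numbers $s_i(x)$ are the squared singular values of $Dg\,S$.

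\emph{Upper bound.} Take $h_n$ from Proposition 2, again with $\max(r,m)$ in place of $r$, and write $g+h_n=f_n\circ\xi_n$. The functions $v_k=\psi_k+\sqrt{\kappa_k}\,h_{n,k}$ lie in $V_{\xi_n}$, are bounded in $H^1$, and converge to $\psi_k$ in $L^2$. Centering and orthonormalizing them changes their energies by $o(1)$. Ky Fan's principle then gives
\[
\sum_{k=1}^l\omega_k(\xi_n)\le\sum_{k=1}^l\E(v_k)+o(1),\qquad l\le K .
\]
The weights $1/\kappa_k$ are positive and non-increasing, so summation by parts yields
\[
\sum_{k=1}^K\frac{\omega_k(\xi_n)}{\kappa_k}\le\sum_{k=1}^K\frac{\E(v_k)}{\kappa_k}+o(1)=K+\E(h_n)+o(1).
\]
The claim follows from Eq.~(\ref{eq:trace}).

\emph{Lower bound.} Let $\xi$ be non-constant, and normalize its effective eigenfunctions $\varphi_1,\dots,\varphi_K$ to have unit energy. They have mean zero, so $\varphi_k=\sum_{l\ge1}C_{kl}e_l$, where
\[
CC^T=I,\qquad C\,\mathrm{diag}(1/\kappa_l)\,C^T=\mathrm{diag}(1/\omega_k).
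\]
Put $\vartheta=\kappa_K/\kappa_{K+1}$. Let $\Theta$ be the diagonal matrix whose first $K$ entries are $1$ and whose other entries are $\vartheta$. For every set $\mathcal{I}$ of $K$ positive integers,
\[
\frac{\kappa_1\cdots\kappa_K}{\prod_{l\in\mathcal{I}}\kappa_l}\le\prod_{l\in\mathcal{I}}\Theta_{ll}.
\]
The Cauchy--Binet formula therefore gives $\prod_{k\le K}(\kappa_k/\omega_k)\le\det(C\Theta C^T)$. Using $\log t\le t-1$ twice, we find
\[
\sum_{k=1}^K\Big(\frac{\omega_k}{\kappa_k}-1\Big)\ge-\log\det(C\Theta C^T)\ge K-\tr(C\Theta C^T)
=(1-\vartheta)\Big(K-\sum_{k,l\le K}C_{kl}^2\Big).
\]
The last bracket equals $\E(g-\hat g)$, where $\hat g_l=\sum_kC_{kl}\varphi_k\in V_\xi$. The map $\hat g$ is an $H^1$ limit of maps that factor through $\R^m$, so $\rank D\hat g\le m$ almost everywhere. By the Eckart--Young theorem, $|(Dg-D\hat g)S|^2\ge\sum_{i>m}s_i$ at almost every point. Integration gives $\E(g-\hat g)\ge\tau_m$. \hfill$\square$

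\end{document}
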